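# Holevo Information at the Standard Quantum Limit: the Exact Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a vanishing error, the largest Holevo information about a parameter that $N$ adaptive uses of a noisy channel can produce. The result holds for smooth, identifiable one-parameter families of finite-dimensional channels that satisfy constant-rank conditions and do not allow Heisenberg scaling, and for any fixed piecewise continuous prior on an interval. It closes the additive gap in the noisy-metrology bound of Górecki, Lu, Macchiavello and Maccone. The constant has a single-letter formula, and the quantum Fisher information does not determine it. In phase estimation, dephasing and erasure have the same optimal Fisher information per use, yet their optimal Holevo informations differ asymptotically by $\ln(e/2)$. The proof rests on two non-asymptotic bounds on the Holevo information, and on a squeezed probe that is asymptotically optimal for a continuum of Fisher informations at once.

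---

How many nats about a parameter $\phi$ can be collected by using a noisy gate $N$ times? Górecki, Lu, Macchiavello and Maccone [1] approached this global question through a local quantity, the quantum Fisher information (QFI) $F_Q$. For a differentiable family of states and any prior supported in $[a,b]$, they proved that the Holevo information obeys

$$\chi\le\ln\Big(1+\frac12\int_a^b d\phi\,\sqrt{F_Q(\phi)}\Big).\tag{1}$$

This also bounds the mutual information (MI) of any measurement. For phase estimation under dephasing or erasure, every protocol has $F_Q\le N\eta/(1-\eta)$, where $\eta$ is the noise parameter [2]. Hence $\chi\le\ln(1+\pi\sqrt{N\eta/(1-\eta)})$ in both models. As noted in [1], this leaves an additive gap. A companion paper [3] gives upper and lower estimates of the MI that differ asymptotically by $\ln(e/2)$.

Here we find how far the bound can be improved, and we construct protocols that reach the improved value. We consider regular one-parameter families of finite-dimensional channels without Heisenberg scaling, and a fixed piecewise continuous prior $p$ with entropy $H(\Phi)$. The optimum over all adaptive protocols is

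$$\chi_N=H(\Phi)+\frac12\int d\phi\,p(\phi)\ln\frac{N\,G(\phi)}{2\pi e}+o(1),\tag{2}$$

where $G$ is computed from a single gate. It lies between $F_{\rm as}$ and $(e^2/4)F_{\rm as}$, with $F_{\rm as}$ the optimal asymptotic QFI per gate [4]. Dephasing sits at the lower end of this range and erasure at the upper end. No bound that sees the noise only through $F_{\rm as}$ can therefore be tight for both.

The reason is that $\chi$ is governed by the geometric mean of a whole family of Fisher informations, of which the QFI is the smallest. We first establish this for states, through an upper and a lower bound. We then optimize the whole family over protocols.

***Bounding Holevo information from both sides.—*** All Hilbert spaces are finite dimensional. States $\rho_\phi$ drawn with density $p(\phi)$ have $\chi=S(\bar\rho)-\int p\,S(\rho_\phi)$, where $\bar\rho=\int p\,\rho_\phi$. A dot denotes $d/d\phi$.

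Let $s\in[0,1)$ and $s_\pm=(1\pm s)/2$. For $\omega\ge0$, a Hermitian $\Delta$ and an arbitrary operator $Z$, define

$$Q_s(\omega,Z)=s_+\operatorname{Tr}\omega Z^\dagger Z+s_-\operatorname{Tr}\omega ZZ^\dagger,$$

$$J_s(\omega,\Delta)=\sup_Z\big[2\operatorname{Re}\operatorname{Tr}\Delta Z-Q_s(\omega,Z)\big]=\sum_{jk}\frac{|\Delta_{jk}|^2}{s_+\lambda_j+s_-\lambda_k}.\tag{3}$$

The sum is written in an eigenbasis of $\omega$, with eigenvalues $\lambda_j$ and $0/0=0$. The quantity $F_s(\phi)=J_s(\rho_\phi,\dot\rho_\phi)$ is the Fisher information of Yamagata's $\beta$-logarithmic derivative [5,6], with $\beta=s$. Pairing the terms $jk$ and $kj$ shows that

$$F_Q=F_0\le F_s\le\frac{F_Q}{1-s^2}.\tag{4}$$

The first inequality is an equality for commuting states, and the second for pure states. We write

$$\operatorname{gm}[x_s]=\exp\int_0^1ds\,\ln x_s$$

for the geometric mean over $s$. In particular, $\operatorname{gm}[1/(1-s^2)]=e^2/4$.

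In the next two theorems, $p$ is a bounded density on $\mathbb R$ with finite variance.

**Theorem 1.** *Let $\rho_\phi$ be continuously differentiable and $p$ absolutely continuous, with $P=\int\dot p^2/p$ and $\int pF_Q$ finite. Then*

$$\chi\le H(\Phi)+\frac12\ln\frac{\operatorname{gm}\big[P+\int pF_s\big]}{2\pi e}.\tag{5}$$

**Theorem 2.** *For any measurable family $\rho_\phi$, let $C_s=\inf_O\int d\phi\,p(\phi)\,Q_s(\rho_\phi,O-\phi)$, where $O$ ranges over all operators. Then*

$$\chi\ge H(\Phi)-\frac12\ln\big(2\pi e\operatorname{gm}[C_s]\big).\tag{6}$$

For Hermitian $O$, the integral defining $C_s$ is the Bayesian quadratic cost of measuring $O$. Non-Hermitian operators can have a smaller cost. This is how (6) detects information that a measurement does not extract.

*Proof of the two bounds.* We follow Stam's heat-flow method [7], whose version with quantum side information is due to De Palma and Huber [8]. The new step is to resolve the entropy production in $s$ and to estimate each component separately.

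We may assume that $p$ has compact support (App. A). Let $\omega_0(\phi)=p(\phi)\rho_\phi$ and $\omega_t=\nu_t*\omega_0$, where $\nu_t$ is the centered Gaussian density of variance $t$. Put

$$\mathcal H(t)=-\int dy\operatorname{Tr}\omega_t\ln\omega_t-S(\bar\rho),\qquad \mathcal J_s(t)=\int dy\,J_s(\omega_t,\partial_y\omega_t).$$

Then $\mathcal H(0)=H(\Phi)-\chi$. In App. A we show that

$$\mathcal H(T)-\mathcal H(0)=\frac12\int_0^1ds\int_0^Tdt\,\mathcal J_s(t),\tag{7}$$

$$\tfrac12\ln(2\pi eT)\le\mathcal H(T)\le\tfrac12\ln\big(2\pi e(T+\operatorname{Var}\Phi)\big).\tag{8}$$

For Theorem 1, note from (3) that $J_s$ is jointly convex and homogeneous of degree one. Also, for real $c$,

$$J_s(\omega,\Delta+c\,\omega)=J_s(\omega,\Delta)+2c\operatorname{Tr}\Delta+c^2\operatorname{Tr}\omega.\tag{9}$$

This gives $\mathcal J_s(0)=P+\int pF_s$. For any real $\lambda$, integration by parts gives

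$$\partial_y\omega_t(y)=\int d\phi\,\nu_t(y-\phi)\Big[\lambda\,\dot\omega_0(\phi)-(1-\lambda)\frac{y-\phi}{t}\,\omega_0(\phi)\Big].$$

Apply convexity and (9), then integrate over $y$. The cross term vanishes, leaving

$$\mathcal J_s(t)\le\lambda^2\mathcal J_s(0)+\frac{(1-\lambda)^2}{t}.$$

The best $\lambda$ yields $\mathcal J_s(t)\le[t+1/\mathcal J_s(0)]^{-1}$. By (7) and (8),

$$\mathcal H(0)\ge\frac12\int_0^1ds\,\ln\frac{2\pi e}{\mathcal J_s(0)+1/T}.$$

Letting $T\to\infty$ proves (5), with (4) providing dominated convergence.

For Theorem 2, use $Z=c(O-y)$ in (3), with $c$ real. We have

$$\int dy\operatorname{Tr}[(\partial_y\omega_t)(O-y)]=1,\qquad \int dy\,Q_s(\omega_t,O-y)=t+\int p\,Q_s(\rho_\phi,O-\phi).$$

Optimizing $c$ and $O$ gives $\mathcal J_s(t)\ge1/(t+C_s)$. By (7) and (8),

$$\mathcal H(0)\le\tfrac12\ln\big(2\pi e\operatorname{gm}[C_s]\big)+\tfrac12\ln(1+\operatorname{Var}\Phi/T).$$

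Letting $T\to\infty$ proves (6). $\square$

***Relation to the Efroimovich and isoperimetric inequalities.—*** For commuting states, (5) is Efroimovich's inequality [9]. For general states, (4) and (5) imply

$$\chi\le H(\Phi)+\frac12\ln\Big[\frac e{8\pi}\Big(P+\int pF_Q\Big)\Big],$$

with the constant $e/8\pi$ found by Fourier methods in [3].

The arithmetic mean of $F_s$ over $s$ is the Kubo–Mori information. Replacing the geometric mean in (5) by the arithmetic mean therefore gives the one-parameter form of the conditional isoperimetric inequality of [8]. That bound is weaker, and it is infinite for every nonconstant family of pure states. The Kubo–Mori information describes $\chi$ for very narrow priors [10]. Our regime is the opposite one, in which the data dominate the prior.

The cost $C_0$ is Personick's minimal Bayesian quadratic cost [11], and costs with unequal operator orderings appear in [12]. Since $C_s\le C_0$, Theorem 2 strengthens, for $\chi$, the entropy–variance relation used in [1].

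***The exact constant for noisy channels.—*** Let $\Lambda_\phi$, $\phi\in[a,b]$, have input dimension $d$ and Kraus operators $K_i(\phi)$. Write $V=\sum_iK_i\otimes|i\rangle_E$ for its isometry, with $E$ the environment. We assume:

1. The $K_i$ are twice continuously differentiable and linearly independent at each $\phi$, and $\mathcal S_\phi=\operatorname{span}\{K_i^\dagger K_j\}$ has constant dimension.
2. $V^\dagger\dot V\in\mathcal S_\phi$ for every $\phi$. This is the condition that excludes Heisenberg scaling [2,4].
3. $\dot\Lambda_\phi\ne0$ everywhere. The map $\phi\mapsto\Lambda_\phi$ is either one-to-one on $[a,b]$, or one-to-one on $[a,b)$ with a $C^2$ extension of period $b-a$.

A *protocol* uses the gate $N$ times. It may use arbitrary finite-dimensional ancillas, and arbitrary $\phi$-independent operations before, between and after the uses. Let $\chi_N$ be the supremum of the Holevo information of its output. Let $I_N$ be the supremum of the MI when the output is measured.

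For a state $\gamma$ of the gate input, put $\|X\|_\gamma^2=\operatorname{Tr}\gamma X^\dagger X$ and

$$j_s(\gamma,\phi)=4\min_{g,r}\Big[\|D\|_\gamma^2+\frac{\|sD-rV\|_\gamma^2}{1-s^2}\Big],\qquad D=\dot V+igV.\tag{10}$$

The minimum is over Hermitian operators $g,r$ on $E$ such that $V^\dagger D=0$ and $V^\dagger rV=0$. This is a least-squares problem, and it is feasible by assumption 2. Define

$$F_{\rm as}(\phi)=\sup_\gamma j_0(\gamma,\phi),\qquad G(\phi)=\sup_\gamma\operatorname{gm}[j_s(\gamma,\phi)].\tag{11}$$

By the minimax theorem, $F_{\rm as}=4\min_g\|D^\dagger D\|$, which is the known optimal asymptotic QFI per gate [2,4,13].

**Theorem 3.** *Under assumptions 1–3, let $p$ be a fixed, bounded, piecewise continuous density on $[a,b]$. As $N\to\infty$,*

$$\chi_N=H(\Phi)+\frac12\int p\,\ln\frac{NG}{2\pi e}+o(1),\tag{12}$$

$$I_N=H(\Phi)+\frac12\int p\,\ln\frac{NF_{\rm as}}{2\pi e}+o(1).\tag{13}$$

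*Proof.* See Apps. B and C. $\square$

Priors with sharp edges are allowed. Dropping the second term in (10), or setting $r=0$, gives

$$j_0\le j_s\le\frac{j_0}{1-s^2},\qquad\text{so}\qquad F_{\rm as}\le G\le\frac{e^2}4F_{\rm as}.\tag{14}$$

If the products $K_i^\dagger K_j$ are linearly independent, then $r=0$ is forced and $G=(e^2/4)F_{\rm as}$.

Equation (13) is what one expects from [4] and classical asymptotics [14], and we include it for comparison. The main result is (12). Constant terms of this kind were obtained for independent copies in [14] for classical models, and in [15,16] for particular families of quantum states. Here the states are also optimized, over all entangled and adaptive protocols.

Two facts drive the proof. First, every protocol satisfies $F_s\le Nj_s(\gamma,\phi)$ for all $s$, with one and the same $\gamma$. Second, for $\gamma>0$, a single sequence of probes attains all these bounds asymptotically. The endpoint $s=0$ was settled by Zhou and Jiang [4] using error correction. The other endpoint corresponds to the right logarithmic derivative, which is compared with $F_{\rm as}$ in [17]. Separate optimizers for each $s$ would not suffice for (12).

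The probe is as follows. Let $|\psi\rangle$ purify $\gamma$ with a $d$-dimensional reference. On the symmetric subspace of $m$ input–reference pairs, let $\hat n$ count the pairs orthogonal to $|\psi\rangle$. With $\{|l\rangle\}$ an orthonormal basis of this subspace, set

$$|\Psi_m\rangle=\sum_l\Theta|l\rangle\otimes|l\rangle,\qquad\Theta\propto(1-m^{-1/2})^{\hat n},\qquad\operatorname{Tr}\Theta^2=1.\tag{15}$$

The second factor is an idle ancilla. This is a finite-dimensional analogue of a two-mode squeezed state, in the spirit of the spin-squeezed probes of [18]. The ancilla mirrors every collective fluctuation of the inputs. These fluctuations can then be subtracted, leaving only the noise added by the gates.

***Applications to quantum metrology.—*** Consider the gate $U_\phi=|0\rangle\langle0|+e^{i\phi}|1\rangle\langle1|$ followed by noise, with $0<\eta<1$. Then $F_{\rm as}$ and $G$ do not depend on $\phi$. The values of $F_{\rm as}$ below are known [2,4,19], and those of $G$ are computed in App. D.

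| Noise | $F_{\rm as}$ | $G/F_{\rm as}$ |
|---|---|---|
| Dephasing | $\eta/(1-\eta)$ | $1$ |
| Erasure | $\eta/(1-\eta)$ | $e^2/4$ |
| Amplitude damping | $4\eta/(1-\eta)$ | $e^2/4$ |
| Depolarizing | $2\eta^2/[(1-\eta)(1+2\eta)]$ | $\operatorname{gm}[1/(1-\kappa^2s^2)]$ |

In the last row $\kappa^2=2\eta^2/[(1+\eta)(1+2\eta)]$, so the ratio lies strictly between the two extremes.

For the uniform prior on $[0,2\pi)$, Theorem 3 gives

$$\chi_N^{\rm deph}=\frac12\ln\Big(\frac{2\pi}{e}\,\frac{N\eta}{1-\eta}\Big)+o(1),\qquad\chi_N^{\rm eras}=\frac12\ln\Big(\frac{\pi e}{2}\,\frac{N\eta}{1-\eta}\Big)+o(1).\tag{16}$$

Asymptotically, the bound of [1] on $\chi$ can thus be lowered by exactly $\frac12\ln(\pi e/2)\approx0.726$ nats for dephasing, and by exactly $\frac12\ln(2\pi/e)\approx0.419$ nats for erasure. In both models, $I_N$ equals the first expression in (16).

***Applications to communication.—*** Suppose a sender writes values of $\phi$, distributed according to $p$, into many cells. The receiver probes each cell separately, $N$ times. By the Holevo–Schumacher–Westmoreland theorem [20], joint decoding of the stored outputs achieves the rate $\chi_N$ per cell. Measuring each output separately achieves $I_N$.

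Under the assumptions of Theorem 3, the gain from joint decoding tends to $\frac12\int p\ln(G/F_{\rm as})$. It vanishes for dephasing. For erasure and amplitude damping it takes its largest possible value, $\ln(e/2)$ nats, or about $0.44$ bits.

Among fixed priors, (12) is maximized by $p\propto\sqrt G$, which gives $\ln\int_a^bd\phi\,\sqrt{NG/2\pi e}+o(1)$. This prior plays the role of Jeffreys' prior for a channel.

***Conclusions.—*** We have found the additive constant in the optimal Holevo information for regular one-parameter channels at the standard quantum limit, together with protocols that attain it. The constant distinguishes noise models that have the same optimal QFI. It follows from the bounds (5) and (6), which apply to states without any asymptotic limit. Channels with Heisenberg scaling, and priors that vary with $N$, are not covered by Theorem 3.

## Appendix A: Derivation of Eqs. (7) and (8)

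We first justify the restriction to compact support. Take a smooth, compactly supported $f$ with $0\le f\le1$ and $f=1$ near zero. Put $p_L=p\,f(\phi/L)^2/z_L$, with $z_L$ the normalization.

As $L\to\infty$, we have $z_L\to1$. Both $H(\Phi)$ and $\chi$ converge, since $\int p|\ln p|<\infty$ and the dimension is finite. In Theorem 1, $P=4\int(d\sqrt p/d\phi)^2$ also converges. The quantities $\int pF_s$ and $C_s$ grow by at most the factor $1/z_L$. Thus both theorems pass from $p_L$ to $p$.

Now let $p$ be supported in $[-L,L]$, and restrict the Hilbert space to the support of $\bar\rho$. Then

$$\nu_t(|y|+L)\,\bar\rho\le\omega_t(y)\le\nu_t(\max\{|y|-L,0\})\,\bar\rho.$$

Locally uniformly in $t>0$, we therefore have $\|\ln\omega_t(y)\|=O(1+y^2)$, while $\omega_t$ and its derivatives have Gaussian tails. We may differentiate under the integral, use $\partial_t\omega_t=\frac12\partial_y^2\omega_t$, and integrate by parts:

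$$\mathcal H'(t)=\frac12\int dy\operatorname{Tr}[(\partial_y\omega_t)\,\partial_y\ln\omega_t]=\frac12\int dy\sum_{jk}|(\partial_y\omega_t)_{jk}|^2\,\frac{\ln\lambda_j-\ln\lambda_k}{\lambda_j-\lambda_k}.$$

The last fraction equals $\frac12\int_{-1}^1ds/(s_+\lambda_j+s_-\lambda_k)$. Symmetry in $j,k$ then gives $\mathcal H'(t)=\frac12\int_0^1ds\,\mathcal J_s(t)$.

As $t\to0$, $\omega_t\to\omega_0$ almost everywhere, with a uniform bound and uniform Gaussian tails. Dominated convergence gives $\mathcal H(t)\to\mathcal H(0)$, which proves (7).

Let $Y$ be $\Phi$ plus independent Gaussian noise of variance $T$. Then $\mathcal H(T)=H(Y)-\chi_Y$, where $\chi_Y$ is the Holevo information about $Y$. Data processing gives

$$0\le\chi_Y\le I(Y,\Phi)=H(Y)-\tfrac12\ln(2\pi eT).$$

Together with the Gaussian maximum-entropy bound on $H(Y)$, this proves (8).

## Appendix B: Optimal Fisher informations of a channel

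In this appendix $\phi$ is fixed. Call a pair of operators $(A,B)$, of the same shape as $V$, *admissible* if

$$V^\dagger A=V^\dagger B=0,\qquad\dot\Lambda(\cdot)=\operatorname{Tr}_E[B\cdot V^\dagger+V\cdot A^\dagger].$$

**Lemma 1.** *We have*

$$j_s(\gamma)=\min_{(A,B)\text{ admissible}}\Big[\frac{\|A\|_\gamma^2}{s_+}+\frac{\|B\|_\gamma^2}{s_-}\Big].\tag{B1}$$

*If $\gamma>0$, let $\psi$ purify it with a $d$-dimensional reference, and put $\Pi=\mathbb 1-VV^\dagger$. Then*

$$j_s(\gamma)=\max_Z\Big[2\operatorname{Re}\operatorname{Tr}Z\dot\Lambda(|\psi\rangle\langle\psi|)-s_+\|\Pi ZV\psi\|^2-s_-\|\Pi Z^\dagger V\psi\|^2\Big],\tag{B2}$$

*where $Z$ acts on the output and the reference.*

*Proof.* Let $M$ be the matrix whose columns are the vectorized $K_i$. Define $M_A$ and $M_B$ in the same way from $A-\dot V$ and $B-\dot V$. In terms of Choi matrices, the condition on $\dot\Lambda$ reads

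$$M_BM^\dagger+MM_A^\dagger=0.$$

Since $M$ is injective, multiplying on the right by $M(M^\dagger M)^{-1}$ shows that $M_B=Mk$ for some matrix $k$. It follows that $M_A=-Mk^\dagger$. Conversely, every $k$ gives a solution.

With $h=k^T$, these solutions are $B=\dot V+hV$ and $A=\dot V-h^\dagger V$. Write $h=ig-r$ with $g,r$ Hermitian. Then $A=D+rV$ and $B=D-rV$, and the remaining conditions become $V^\dagger D=V^\dagger rV=0$. Expanding the squares turns (B1) into (10).

If $\gamma>0$, then $\psi$ has full Schmidt rank. Hence $X=A\psi$ and $Y=B\psi$ range over all vectors in the range of $\Pi$ that satisfy

$$\operatorname{Tr}_E\big(|Y\rangle\langle V\psi|+|V\psi\rangle\langle X|\big)=\dot\Lambda(|\psi\rangle\langle\psi|).$$

We are minimizing the positive definite form $\|X\|^2/s_++\|Y\|^2/s_-$ under a feasible linear constraint, so Lagrange duality is exact. With multiplier $Z$, the Lagrangian is

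$$\frac{\|X\|^2}{s_+}+\frac{\|Y\|^2}{s_-}-2\operatorname{Re}\big(\langle V\psi|Z|Y\rangle+\langle X|Z|V\psi\rangle\big)+2\operatorname{Re}\operatorname{Tr}Z\dot\Lambda(|\psi\rangle\langle\psi|).$$

It is minimized at $X=s_+\Pi ZV\psi$ and $Y=s_-\Pi Z^\dagger V\psi$, which gives (B2). $\square$

**Lemma 2.** *For any protocol, let $\bar\gamma_\phi$ be the average of the $N$ reduced states entering the gates. The output satisfies $F_s(\phi)\le Nj_s(\bar\gamma_\phi,\phi)$ for every $s$.*

*Proof.* We extend the purification argument of [2,13]. Dilate all operations to isometries, and let $|\Omega\rangle$ be the final pure state and $\rho$ the output. Fix an admissible pair. Let $|X_k\rangle$ and $|Y_k\rangle$ be obtained from $|\Omega\rangle$ by replacing the $k$th $V$ with $A$ and $B$, respectively.

For $k<l$, the inner product $\langle Y_k|Y_l\rangle$ contains $V^\dagger B=0$ at step $l$, because all later steps are isometries. So the $Y_k$ are mutually orthogonal, and likewise the $X_k$. Their sums $X$ and $Y$ satisfy

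$$\|X\|^2=N\|A\|_{\bar\gamma_\phi}^2,\qquad\|Y\|^2=N\|B\|_{\bar\gamma_\phi}^2.$$

For any $Z$ on the output, the product rule gives $\operatorname{Tr}\dot\rho Z=\langle\Omega|Z|Y\rangle+\langle X|Z|\Omega\rangle$. Therefore

$$2\operatorname{Re}\operatorname{Tr}\dot\rho Z\le s_+\|Z\Omega\|^2+s_-\|Z^\dagger\Omega\|^2+\frac{\|X\|^2}{s_+}+\frac{\|Y\|^2}{s_-}.$$

The first two terms sum to $Q_s(\rho,Z)$. The claim follows from (3) and (B1). $\square$

**Lemma 3.** *Let $\gamma>0$, and let $\tau^{(m)}$ be the output of $m$ parallel gates acting on the probe (15). For every $s\in[0,1)$,*

$$\liminf_{m\to\infty}\frac{F_s[\tau^{(m)}]}{m}\ge j_s(\gamma).$$

*Proof.* Put $q=1-m^{-1/2}$. In the state $\Theta^2$, consider the occupation numbers of the $d^2-1$ levels orthogonal to $\psi$. They are distributed as independent geometric variables of ratio $q^2$, conditioned on their sum being at most $m$. This conditioning cannot increase the mean of the sum, so

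$$1+\operatorname{Tr}\Theta^2\hat n\le\frac{d^2}{1-q^2}\le d^2\sqrt m.\tag{B3}$$

In particular, the reduced state $\psi_m$ of one input–reference pair tends to $|\psi\rangle\langle\psi|$.

For an operator $W$ on one pair, let $\hat W=\sum_kW_k$ on the symmetric subspace. Split it as $\hat W_0+\hat W_++\hat W_-$, where the three parts change $\hat n$ by $0$, $+1$ and $-1$. The first part commutes with $\Theta$.

In bosonic notation, $\hat W_+=a^\dagger(w)a(\psi)$ with $w=(\mathbb 1-|\psi\rangle\langle\psi|)W\psi$. Hence

$$\hat W_+^\dagger\hat W_+\le m\|W\|^2(\hat n+1),\qquad[\hat W_+,\Theta]=(1-q)\hat W_+\Theta.$$

By (B3), the Hilbert–Schmidt norm obeys $\|[\hat W_+,\Theta]\|_2^2\le d^2\|W\|^2\sqrt m$. Taking adjoints gives the same bound for $\hat W_-$. With the transpose taken in the basis $\{|l\rangle\}$, we conclude that

$$\big\|(\hat W\otimes\mathbb 1-\mathbb 1\otimes\hat W^T)\Psi_m\big\|^2=\|[\hat W,\Theta]\|_2^2\le4d^2\|W\|^2\sqrt m.\tag{B4}$$

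Now let $Z$ attain (B2), and set $W=V^\dagger ZV$. Use the test operator $\mathcal Z=\sum_kZ_k-\hat W^T$, whose last term acts on the idle ancilla. Since $ZV=\Pi ZV+VW$,

$$\mathcal ZV^{\otimes m}\Psi_m=\sum_k\Pi_kZ_kV^{\otimes m}\Psi_m+V^{\otimes m}(\hat W\otimes\mathbb 1-\mathbb 1\otimes\hat W^T)\Psi_m.$$

These $m+1$ vectors are mutually orthogonal, because $\Pi_k$ fixes the $k$th and annihilates all the others. By (B4),

$$\operatorname{Tr}\tau^{(m)}\mathcal Z^\dagger\mathcal Z=m\operatorname{Tr}[\psi_mV^\dagger Z^\dagger\Pi ZV]+O(\sqrt m).$$

The same formula holds for $\mathcal Z\mathcal Z^\dagger$, with $Z$ and $Z^\dagger$ exchanged. The reduced state of the ancilla does not depend on $\phi$, so

$$\operatorname{Tr}\dot\tau^{(m)}\mathcal Z=m\operatorname{Tr}Z\dot\Lambda(\psi_m).$$

Insert $\mathcal Z$ in (3), divide by $m$, and let $m\to\infty$. The resulting lower bound is (B2). $\square$

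## Appendix C: The exact constant – proof of Theorem 3

### Continuity

As a minimum of nonnegative linear functions of $\gamma$, the function $j_s$ is concave, homogeneous and monotone in $\gamma$. It is positive for $\gamma>0$, since $D=0$ would imply $\dot\Lambda=0$.

It is also jointly continuous in $(s,\gamma,\phi)$ for $s<1$ and $\gamma>0$. Indeed, by assumption 1 the constraints in (10) are linear systems of constant rank, so their solution spaces have continuous local parametrizations. The quadratic part of the objective is positive definite, because the $K_i$ are linearly independent.

Fix a small $\epsilon>0$ and put $\gamma^\epsilon=(\gamma+\epsilon\mathbb 1)/(1+\epsilon d)$. Monotonicity gives $j_s(\gamma,\phi)\le(1+\epsilon d)j_s(\gamma^\epsilon,\phi)$. Use uniform continuity for $s\le1-\epsilon$, and (14) for $s>1-\epsilon$. We obtain $\delta>0$ such that, for all $\gamma$ and $s$,

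$$j_s(\gamma,\phi)\le k_\epsilon(s)\,j_s(\gamma^\epsilon,\phi')\qquad\text{whenever }|\phi-\phi'|\le\delta.\tag{C1}$$

Here $k_\epsilon(s)=(1+\epsilon)(1+\epsilon d)$ for $s\le1-\epsilon$, with an extra factor $1/(1-s^2)$ for $s>1-\epsilon$. Thus $\ln\operatorname{gm}[k_\epsilon]=O(\epsilon\ln\frac1\epsilon)$.

It follows that $G$ and $F_{\rm as}$ are positive and continuous, and that the suprema in (11) may be restricted to $\gamma>0$.

### Upper bound

Approximate $p$ from below by a step function, and then by a sum of squares of smooth bump functions. This gives a finite mixture

$$p=w_0p_0+\sum_{i\ge1}w_ip_i,\qquad 0<w_0\le\epsilon.$$

For $i\ge1$, the density $p_i$ has finite $P_i=\int\dot p_i^2/p_i$ and is supported within distance $\delta$ of a point $\phi_i$. The mixture does not depend on $N$.

Fix any protocol. The Holevo information about the label $i$ is at most the MI between the label and $\Phi$. Written out, this says

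$$\chi(p)-H(p)\le\sum_{i\ge0}w_i\,[\chi(p_i)-H(p_i)].\tag{C2}$$

For $i\ge1$, put $\gamma_i=\int p_i\,\bar\gamma_\phi^{\,\epsilon}$. Lemma 2, (C1) and concavity give

$$\int p_iF_s\le Nk_\epsilon(s)\,j_s(\gamma_i,\phi_i).$$

For fixed $\epsilon$, the quantity $j_s(\gamma_i,\phi_i)$ is bounded away from zero, uniformly in $s$ and in the protocol. So $P_i$ is negligible in Theorem 1 as $N\to\infty$. Uniformly over protocols,

$$\chi(p_i)-H(p_i)\le\frac12\ln\frac{NG(\phi_i)}{2\pi e}+O\big(\epsilon\ln\tfrac1\epsilon\big)+o(1).$$

For $p_0$, which may have sharp edges, we use the bound (1) of [1]. Since $F_Q\le NF_{\rm as}$, it gives $\chi(p_0)\le\frac12\ln N+c$, with $c$ depending only on the channel family. Also $H(p_0)\ge\ln(w_0/\sup p)$. Hence

$$w_0[\chi(p_0)-H(p_0)]\le\frac{w_0}2\ln N+O\big(\epsilon\ln\tfrac1\epsilon\big).$$

Finally, (C1) shows that $\sum_{i\ge1}w_i\ln G(\phi_i)=\int p\ln G+O(\epsilon\ln\frac1\epsilon)$. Insert these estimates in (C2), let $N\to\infty$, and then let $\epsilon\to0$. This proves the upper bound in (12).

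For (13), measurements with finitely many outcomes suffice, since the MI is the supremum over finite coarse-grainings. A measured output is a commuting family, so $F_s=F_0\le NF_{\rm as}$. The same argument applies with $F_{\rm as}$ in place of $G$.

### Lower bound

*Local construction.* Fix $\epsilon\in(0,1)$ and $\phi_0\in[a,b]$. Choose $\gamma>0$ with $\operatorname{gm}[j_s(\gamma,\phi_0)]>e^{-\epsilon}G(\phi_0)$.

By Lemma 3, $F_s/m\ge F_0/m$ is bounded away from zero for large $m$, so Fatou's lemma applies to $\ln(F_s/m)$. There is therefore a fixed $m$ for which the output $\tau_\phi$ of the probe (15) satisfies

$$\operatorname{gm}[F_s(\phi_0)/m]>e^{-\epsilon}G(\phi_0).$$

In an eigenbasis of $\tau_{\phi_0}$, define

$$(O_s)_{kj}=\frac1{F_s(\phi_0)}\,\frac{(\dot\tau_{\phi_0})_{kj}}{s_+\lambda_j+s_-\lambda_k}.$$

These operators are continuous in $s\in[0,1)$, and $O_0$ is Hermitian. They satisfy

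$$\operatorname{Tr}\tau_{\phi_0}O_s=0,\qquad\operatorname{Tr}\dot\tau_{\phi_0}O_s=1,\qquad Q_s(\tau_{\phi_0},O_s)=1/F_s(\phi_0).$$

Replace $O_s$ by $O_0$ for $s$ sufficiently close to 1. The family is then bounded in norm, and we still have $\operatorname{gm}[mQ_s(\tau_{\phi_0},O_s)]<e^\epsilon/G(\phi_0)$.

For $x$ near $\phi_0$, put

$$O_{x,s}=\frac{O_s-\operatorname{Tr}\tau_xO_s}{\operatorname{Tr}\dot\tau_xO_s},\qquad v_s(x)=mQ_s(\tau_x,O_{x,s}).$$

These converge uniformly in $s$ as $x\to\phi_0$. On a neighborhood of $\phi_0$, the $O_{x,s}$ are therefore uniformly bounded, $v_s(x)$ is bounded away from zero, and

$$\operatorname{gm}[v_s(x)]\le e^\epsilon/G(x).\tag{C3}$$

Cover $[a,b]$ by finitely many such neighborhoods and assign one to each $x$. Below, $c$ denotes constants independent of $N$, $x$, $s$ and $\phi$.

*The protocol.* We use two stages, as is standard in quantum estimation [21].

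First, send halves of maximally entangled states through $N_1=\lceil\epsilon N\rceil$ gates. Measure each output pair with a fixed informationally complete measurement that has finitely many outcomes. Let $\pi_\phi$ be the outcome distribution and $\hat\pi$ the empirical one. Choose $x$ to minimize $\|\pi_x-\hat\pi\|$.

Put $u=\phi-x$. In the periodic case, take the representative of $u$ closest to zero. By assumption 3 and compactness,

$$|u|\le c\|\pi_\phi-\pi_x\|\le2c\|\pi_\phi-\hat\pi\|.$$

Hence $\mathbb E\,u^4=O(N^{-2})$ for fixed $\epsilon$.

Second, use $n=\lfloor(N-N_1)/m\rfloor$ copies of the probe assigned to $x$. The output consists of the classical record $x$ and the state $\tau_\phi^{\otimes n}$.

*Its Holevo information.* Let $\bar O$ be the average of $O_{x,s}$ over the $n$ copies. Its mean is $\mu=\operatorname{Tr}\tau_\phi O_{x,s}=u+O(u^2)$, by Taylor's theorem. Therefore

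$$Q_s(\tau_\phi^{\otimes n},\bar O-u)=\frac{Q_s(\tau_\phi,O_{x,s})-|\mu|^2}{n}+|\mu-u|^2\le\frac{v_s(x)+c|u|}{mn}+cu^4.$$

The record $x$ takes finitely many values. Given $x$, the variable $u$ has a bounded density of compact support, with the same entropy as the posterior of $\phi$. The costs in Theorem 2 for this conditional ensemble satisfy

$$C_s(x)\le\frac{v_s(x)(1+\xi_x)}{(1-\epsilon)N},\qquad\xi_x=c\Big(\frac1N+\mathbb E\big[\,|u|+Nu^4\,\big|\,x\big]\Big),$$

and $\mathbb E\,\xi_x\to0$.

By the chain rule, $\chi$ equals the MI between $x$ and $\Phi$ plus the average Holevo information of the conditional ensembles. Apply Theorem 2 to each of them and use (C3):

$$\chi\ge H(\Phi)+\frac12\,\mathbb E\ln\frac{(1-\epsilon)NG(x)}{2\pi e}-\frac\epsilon2-\frac12\,\mathbb E\,\xi_x.$$

By consistency of $x$ and continuity of $G$, we have $\mathbb E\ln G(x)\to\int p\ln G$. Letting $N\to\infty$ and then $\epsilon\to0$ proves the lower bound in (12).

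For (13), choose $\gamma$ to nearly maximize $j_0$, and use only $O_0$. Then $\bar O$ is Hermitian and can be measured. Its mean squared error obeys the same estimate, now with $v_0(x)\le e^\epsilon/F_{\rm as}(x)$. The classical entropy–variance inequality takes the place of Theorem 2 and completes the proof. $\square$

## Appendix D: Applying the formula to phase estimation

The four models satisfy assumptions 1–3 with period $2\pi$. Since $V_\phi=V_0U_\phi$, changing $\phi$ only rotates $\gamma$, so we work at $\phi=0$. A global phase can be absorbed in $g$. We may thus take either $\dot V=-iV\sigma_z/2$ or $\dot V=iV|1\rangle\langle1|$, and we use the first form except for amplitude damping.

*Dephasing.* Here $K_0=\sqrt{(1+\sqrt\eta)/2}\,\mathbb 1$ and $K_1=\sqrt{(1-\sqrt\eta)/2}\,\sigma_z$. The choice $g=\sigma_x^E/(2\sqrt{1-\eta})$ gives

$$D=\frac12\sqrt{\frac\eta{1-\eta}}\;\sigma_y^EV,\qquad V^\dagger D=0.$$

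So $sD$ has the form $rV$ with an allowed $r$, and the second term of (10) vanishes. This reflects the classical simulation of dephasing in [19]. We get $j_s\le\eta/(1-\eta)=F_{\rm as}$, and (14) gives $G=F_{\rm as}$.

*Erasure.* With a qubit input and an erasure flag $|2\rangle$, the Kraus operators are

$$K_0=\sqrt\eta\,(|0\rangle\langle0|+|1\rangle\langle1|),\qquad K_1=\sqrt{1-\eta}\,|2\rangle\langle0|,\qquad K_2=\sqrt{1-\eta}\,|2\rangle\langle1|.$$

For $g=\operatorname{diag}(0,1,-1)/[2(1-\eta)]$, the components of $D$ are

$$D_0=-\frac i2K_0\sigma_z,\qquad D_1=\frac{i\eta}{2(1-\eta)}K_1,\qquad D_2=-\frac{i\eta}{2(1-\eta)}K_2.$$

They satisfy $V^\dagger D=0$ and $4D^\dagger D=\frac{\eta}{1-\eta}\mathbb 1$.

Any matrix $h$ with $V^\dagger hV=0$ has $h_{11}=h_{22}$, so $\operatorname{Tr}D^\dagger hV\propto h_{11}-h_{22}=0$. At $\gamma=\mathbb 1/2$, the operator $D$ is thus orthogonal to every allowed $rV$ and to every allowed change of $D$. The minimum in (10) is attained at this $g$ and $r=0$. Hence $j_s(\mathbb 1/2)=F_{\rm as}/(1-s^2)$, and (14) gives $G=(e^2/4)F_{\rm as}$.

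*Amplitude damping.* Here $K_0=\operatorname{diag}(1,\sqrt\eta)$ and $K_1=\sqrt{1-\eta}\,|0\rangle\langle1|$. The four products $K_i^\dagger K_j$ are linearly independent, which forces $r=0$ and $g=\operatorname{diag}(0,-1/(1-\eta))$. Then $D^\dagger D=\frac\eta{1-\eta}|1\rangle\langle1|$. This gives $F_{\rm as}=4\eta/(1-\eta)$ and $G=(e^2/4)F_{\rm as}$.

*Depolarizing noise.* Here $K_i=\sqrt{\ell_i}\,\sigma_i$, with $\sigma_0=\mathbb 1$, $\ell_0=(1+3\eta)/4$ and $\ell_{1,2,3}=(1-\eta)/4$. Conjugating input and output by a Pauli matrix preserves $\Lambda$ and changes $\dot\Lambda$ at most by a sign. By (B1) and concavity, $\gamma=\mathbb 1/2$ is optimal for every $s$.

We have $\dot\Lambda=\sum_{ij}\Delta_{ij}\,\sigma_i\cdot\sigma_j$, where the only nonzero entries are $\Delta_{30}=-\Delta_{03}=-i\eta/2$. Write the components of $B$ as $B_j=\sum_iu_{ij}\sigma_i/\sqrt{\ell_j}$. Then (B1) becomes

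$$j_s=\min_u\sum_{ij}\Big[\frac{|\Delta_{ij}-u_{ij}|^2}{s_+\ell_i}+\frac{|u_{ij}|^2}{s_-\ell_j}\Big]\quad\text{subject to}\quad\sum_{ij}u_{ij}\sigma_j\sigma_i=0.$$

The four Pauli components of the constraint involve disjoint sets of variables. Only the $\sigma_z$ component, $u_{30}+u_{03}+i(u_{21}-u_{12})=0$, contributes to the minimum.

Put $\bar\ell=(1+\eta)/4$ and $R=\bar\ell^{\,2}-s^2\eta^2/4$. Minimizing under this single constraint gives

$$j_s=\frac{\eta^2\bar\ell}{2R}\Big[1+\frac{\bar\ell\,(R-\ell_0\ell_1)}{\ell_1(\ell_0\bar\ell+R)}\Big]=\frac{2\eta^2(1+\eta)}{(1-\eta)\,[(1+\eta)(1+2\eta)-2\eta^2s^2]}=\frac{F_{\rm as}}{1-\kappa^2s^2},$$

which is the last row of the table.
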